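# Monarchs on Meshes: Exact $O(\log\log n)$-Factor Representations of Planar Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Monarch matrices use $\Theta(n^{3/2})$ parameters so that they can run as batched matrix multiplications. Their known expressiveness is largely inherited from butterfly matrices, which use only $\Theta(n\log n)$. We ask what the extra parameters can represent, and give three exact answers.

1. With constant-factor padding, every Toeplitz-, Hankel-, Vandermonde- or Cauchy-like matrix of displacement rank $r$ needs only $O(\lceil r/\sqrt n\rceil)$ Monarch factors. This is optimal.
2. If the nonzero pattern of $H$ is a planar graph, every matrix function $f(H)$ needs only $O(\log\log n)$ factors. So does an orthonormal eigenbasis when $H$ is Hermitian. A generic matrix needs $\Omega(\sqrt n)$.
3. With polylogarithmic overhead, this eigenbasis has an exact representation in which every factor is unitary.

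The last two results assume nothing about smoothness, eigenvalue gaps or genericity.

## 1 Introduction

Dao et al. [1] introduced Monarch matrices, which are products of two block-diagonal matrices up to permutation. Two of their motivations concern expressiveness. (1) Learnable families such as low displacement rank matrices and orthogonal polynomial transforms have fast algorithms that map poorly to GPUs. (2) Spectral PDE solvers rely on the Fourier transform, which suits periodic problems, while a Monarch layer can learn a transform adapted to the problem. How many Monarch factors does it take to contain these families, or the exact spectral transform of an arbitrary mesh?

The general bound in [1, Theorem 5] passes through butterfly matrices. It turns a linear circuit with $s$ two-input gates and depth $d$ into $O(d)$ factors with $O(ds^{3/2})$ parameters. A dense row forces $d\ge\log_2 n$, and at $s=n^{3/2}$ the parameter bound exceeds dense storage. We obtain much shorter products by using the dense blocks directly.

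**Displacement rank.** A block-diagonal change of basis makes the displacement operators diagonal, with each eigenvalue repeated many times. The matrix then splits into five block-diagonal factors. Consequently, displacement rank $\sqrt n$ costs the same order of Monarch factors as a single Toeplitz matrix (Theorem 1).

**Planar operators.** Joining subdomains across an interface of size $\sqrt n$ is an operation of displacement rank $O(\sqrt n)$. Small subdomains have small interfaces, so many can be joined at once. This assembles any planar graph in $O(\log\log n)$ rounds (Theorem 2).

**Unitary factors.** An exact algebraic factorization can be very ill-conditioned. For Hermitian operators we also give an exact factorization with unitary factors, however tightly the eigenvalues cluster (Theorem 3).

| Matrix | Monarch factors | Padding factor |
|---|---|---|
| Generic (by counting) | $\Omega(\sqrt n)$ | $O(1)$ |
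| Displacement rank $r$ | $\Theta(\lceil r/\sqrt n\rceil)$ | $O(1)$ |
| Orthogonal polynomial transform | $O(1)$ | $O(1)$ |
| $f(H)$, $H$ quasiseparable of order $n^{1/2-\varepsilon}$ | $O(1/\varepsilon)$ | $O(1)$ |
| $f(H)$ or Hermitian eigenbasis, $H$ planar | $O(\log\log n)$ | $O(1)$ |
| The same eigenbasis, with unitary factors | $O(\log^4 n\log\log n)$ | $O(\log^2 n)$ |

## 2 Related Work and Background

### 2.1 Related Work

**Structured matrices.** The Monarch hierarchy is modeled on the kaleidoscope hierarchy [2]. Fast multiplication is known for very general displacement structures [3, 4]. For a Toeplitz-like matrix, the classical cost is $O(rn\log n)$ per vector. On batches of at least $r$ vectors, Bostan et al. [5] reduce this to $O(r^{\omega-2}n+n\log n\log r)$ per vector by a recursion on polynomial matrices, where $\omega$ is the matrix multiplication exponent. Converting one displacement structure into another is an idea of Pan [6]; see also [7]. Our variant converts to *repeated* nodes, after which no recursion is needed.

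**Spectral transforms.** Divide-and-conquer eigensolvers write an eigenbasis as a product of Cauchy-like matrices [8, 9]. We use this idea and its deflation step. The closest exact result for graphs is by Fernández-Menduiña, Pavez and Ortega [10]. They use one Cauchy factor per cut edge, so the first bisection of a grid alone takes $\Theta(\sqrt n)$ successive factors. Approximate transforms have been built from butterfly factorizations [11] and from plane rotations [12].

Block Krylov methods apply the inverse of a sparse matrix in about $n^{3/2}$ operations, given suitable projections and preprocessing [13]. They take about $\sqrt n$ sequential steps. Thus the exponent $3/2$ is familiar. Our contribution is exactness with very few layers, and exactness with unitary layers.

**Other tools.** We use planar graph divisions [14, 15] and Kalman's reachable and unobservable subspaces [16]. Theorem 3 also uses multipole expansions [17], linear combinations of unitaries [18], and oblivious amplitude amplification [19].

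### 2.2 The Monarch Hierarchy

Throughout, $n=m^2$ with $m\ge2$, and matrices are complex. We recall the hierarchy of [1, Appendix C] with block size $m$.

Arrange $en$ coordinates in an $em\times m$ array. Let $\mathbf R$ denote any matrix acting on each row of the array separately, and $\mathbf L$ any matrix acting on each column separately. A **Monarch matrix** has the form $\mathbf L\mathbf R$, and the class $\mathcal{MM}^*$ consists of the matrices $\mathbf L_1\mathbf R\mathbf L_2$.

The class $(\mathcal{MM}^*)^w_e$ consists of the leading $n\times n$ corners of products of $w$ matrices from $\mathcal{MM}^*$. We call $w$ the **width** and $e$ the **expansion**. This class has at most $3we^2n^{3/2}$ parameters.

A *Jordan matrix* is a matrix in Jordan form, up to reordering the basis. We write $\mu(A)$ for the largest dimension of an eigenspace of $A$. By the rational canonical form, this is also the least number of vectors that generate the space under $A$, and the space is a direct sum of that many cyclic subspaces. A perturbation of rank $k$ changes $\mu$ by at most $k$.

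## 3 Shallow Factorizations: Definitions & Algorithms

Section 3.1 sets up a convenient form of Monarch products. Section 3.2 gives the basic factorization, Section 3.3 applies it to operators on graphs, and Section 3.4 makes the factors unitary. Deferred proofs are in Appendix A.

### 3.1 Blocked Matrices

**Definition 3.1.** The *size* of a matrix is the larger of its two dimensions. A matrix is *$\rho$-blocked* if permuting its rows and columns independently makes it a direct sum of blocks of size at most $\rho$. Blocks may be rectangular and may have no rows or no columns. A *stage* is an $m$-blocked matrix.

Copying a vector, adding two vectors and discarding coordinates are all stages.

**Lemma 3.2.**

(a) A $\rho$-blocked matrix of size $D$ is a product of $O(\lceil\rho/m\rceil)$ stages of size at most $2D$.

(b) Let $c$ be a positive integer. The leading $n\times n$ corner of a product of $w$ stages of size at most $cn$ lies in $(\mathcal{MM}^*)^{2w+1}_{5c}$. If the stages are unitary, all factors $\mathbf L,\mathbf R$ can be chosen unitary.

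### 3.2 Matrices of Low Displacement Rank

**Definition 3.3.** A possibly rectangular matrix $M$ is *$k$-structured* if there are Jordan matrices $A,B$ such that
$$\mu(A)\le k,\qquad \mu(B)\le k,\qquad \operatorname{rank}(AM-MB)\le k.$$
It is *real $k$-structured* if $A$ and $B$ can be chosen real and diagonal.

Taking $A$ and $B$ to be shifts, or diagonal matrices with distinct entries, gives the four classical displacement structures.

**Theorem 1.** *Let $1\le r\le n$, and let $A,B$ be $n\times n$ Jordan matrices with $\mu(A),\mu(B)\le\max(r,\sqrt n)$. Every $M$ with $\operatorname{rank}(AM-MB)\le r$ satisfies*
$$M\in(\mathcal{MM}^*)^{O(\lceil r/\sqrt n\rceil)}_{O(1)}.$$
*Conversely, if $(\mathcal{MM}^*)^w_e$ contains all such $M$, then $we^2\ge r/(3\sqrt n)$.*

We first examine a special case. Let $Z=\operatorname{diag}(z_1,\dots,z_b)$ and $Z'=\operatorname{diag}(z'_1,\dots,z'_b)$ have $2b$ distinct entries. Suppose that
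$$(Z\otimes I)X-X(Z'\otimes I)=FG,$$
where $F$ has $\rho$ columns. Let $F_s$ be the block rows of $F$ and $G_t$ the block columns of $G$. Then the blocks of $X$ are $X_{st}=F_sG_t/(z_s-z'_t)$, so
$$X=\operatorname{diag}(F_1,\dots,F_b)\,(C\otimes I_\rho)\,\operatorname{diag}(G_1,\dots,G_b),\qquad C_{st}=\frac1{z_s-z'_t}.\tag{1}$$
All three factors are blocked. The general case reduces to this one.

**Lemma 3.4.** *Let $k\ge m$. A $k$-structured matrix $M$ of size $N\le n$ is a product of five $9k$-blocked matrices of size at most $18N$.*

*Proof.* If $N\le k$, then $M$ is a single block. Otherwise put $b=\lceil N/k\rceil$, so that $b\le m$ and $kb\le2N$. Fix $Z,Z'$ as above.

Distribute the Jordan blocks of $A$ among at most $k$ groups, so that blocks in one group have different eigenvalues. Extend each group by $1\times1$ blocks with new eigenvalues until its size is a multiple of $b$. Call the extended matrix $\tilde A$.

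Cut the groups into chunks of $b$ consecutive coordinates. There are $k'\le2k$ chunks. Deleting the entries that join different chunks changes $\tilde A$ by rank at most $k'$.

Each chunk has $\mu=1$, so it is similar to a companion matrix. Changing one column turns this into the companion matrix of $\prod_s(x-z_s)$, which is similar to $Z$. Hence there is an invertible $b$-blocked matrix $S$ with
$$\operatorname{rank}\big(S^{-1}\tilde AS-Z\otimes I_{k'}\big)\le2k'\le4k.$$
Construct $\tilde B$ and $S'$ in the same way from $B$ and $Z'$.

Pad $M$ with zeros to a matrix $\tilde M$ of matching shape, and put $X=S^{-1}\tilde MS'$. Then $(Z\otimes I)X-X(Z'\otimes I)$ has rank at most $k+4k+4k$. So (1) holds with $\rho=9k$, and $\tilde M=SXS'^{-1}$ has five factors of the required form. Deleting the padding from the outer factors gives $M$. ∎

*Proof of Theorem 1.* For the upper bound, apply Lemma 3.4 with $k=\max(r,m)$, and then Lemma 3.2.

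For the lower bound, require that $AM-MB$ vanish outside its first $r$ columns. These $n(n-r)$ linear conditions leave a subspace of dimension at least $rn$. A polynomial map whose image contains this subspace needs at least $rn$ parameters, so $3we^2n^{3/2}\ge rn$. ∎

### 3.3 Functions of Planar Operators

For an $n\times n$ matrix $H$ and a set $P\subseteq[n]$, put $H_P=H[P,P]$ and
$$\partial(P)=\operatorname{rank}H[P,P^c]+\operatorname{rank}H[P^c,P].$$

**Definition 3.5.** An *$(L,k)$-dissection* of $H$, with $L\ge1$, is a sequence of partitions $\mathcal P_0=\{[n]\},\mathcal P_1,\dots,\mathcal P_L$, each refining the previous one, such that:

- every part of $\mathcal P_L$ (a *leaf*) has at most $k$ elements;
- for each $P\in\mathcal P_\ell$ with $\ell<L$, its *children* $P'\in\mathcal P_{\ell+1}$, $P'\subseteq P$, satisfy $\sum_{P'}\partial(P')\le k$.

The *graph* of $H$ joins $i\ne j$ when $H_{ij}$ or $H_{ji}$ is nonzero. The matrix $H$ is *quasiseparable of order $t$* if every submatrix lying strictly above or strictly below the diagonal has rank at most $t$. Matrices of bandwidth $t$ are examples.

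**Proposition 3.6.** *$H$ has an $(L,O(\sqrt n))$-dissection with:*

(a) *$L=O(\log\log n)$, if its graph is planar;*

(b) *$L=O(\log\log n)$, if it is a stencil of bounded radius, with arbitrary coefficients, on the $m\times m$ grid or torus;*

(c) *$L=O\big(\log n/\log(2\sqrt n/t)\big)$, if it is quasiseparable of order $t$, where $1\le t\le\sqrt n$.*

To see where $\log\log n$ comes from, cut a planar region of $N$ vertices into pieces of $N'$ vertices. The interface has size about $N/\sqrt{N'}$. A budget of $\sqrt n$ therefore allows $N'/n\approx(N/n)^2$, so the relative size of a region is squared at each level.

**Theorem 2.** *Suppose $H$ has an $(L,k)$-dissection with $m\le k=O(m)$.*

(a) *For every polynomial $f$, we have $f(H)\in(\mathcal{MM}^*)^{O(L)}_{O(1)}$.*

(b) *If $H$ is Hermitian, some unitary $U\in(\mathcal{MM}^*)^{O(L)}_{O(1)}$ makes $U^*HU$ diagonal.*

*The implied constants depend only on the bound for $k/m$.*

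Every primary matrix function of $H$ is a polynomial in $H$. Part (a) therefore covers exponentials, resolvents and fractional powers, whether or not $H$ is diagonalizable.

The idea is that $H_P$ differs by rank at most $k$ from the direct sum of its children's operators. If all eigenvalues are simple, the change between the two eigenbases is $k$-structured, so Lemma 3.4 handles a whole level in $O(1)$ stages. Large eigenspaces and Jordan blocks need more care. For (b) we deflate. For (a) we keep only the part of each region that interacts with its exterior.

### 3.4 Unitary Factors

**Theorem 3.** *The matrix $U$ of Theorem 2(b) has a representation in*
$$(\mathcal{MM}^*)^{O(L\log^4n)}_{O(\log^2n)}$$
*in which every factor $\mathbf L,\mathbf R$ is unitary.*

The proof has three steps. First, we choose the nodes $z_s$ to interlace the spectrum, which makes $S$ and $S'$ unitary. Second, on suitable rectangles we split the Cauchy kernel into a low-rank part and a small remainder. A multipole method would discard the remainder. We keep it, because the factorization (1) accepts *any* $b\times b$ kernel, and a sufficiently small kernel makes all three factors contractions. Third, these pieces give a scaled copy of the target inside a unitary matrix, and amplitude amplification removes the scale exactly.

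## 4 Using the Factorizations

- **PDE solution operators.** Let $H$ discretize a linear operator on a planar mesh, with one unknown per vertex and couplings along edges. Then $e^{tH}$, $\cos(t\sqrt H)$ and every resolvent have exact Monarch representations with $O(n^{3/2}\log\log n)$ parameters. The architecture depends only on $n$. The mesh, coefficients, boundary conditions and time $t$ enter only through the weights.

- **Orthogonal polynomial transforms.** Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials of a positive measure on $\mathbb R$, and let $V=[p_j(x_i)]$ for distinct nodes $x_1,\dots,x_n$. The Jacobi matrix $J=U\Lambda U^*$ is tridiagonal with simple spectrum, so $U$ has width $O(1)$ by Proposition 3.6(c) and Theorem 2. The three-term recurrence gives $\operatorname{rank}(\operatorname{diag}(x)V-VJ)\le1$. Thus $VU$ is $1$-structured, and $V=(VU)U^*$ has constant width and expansion.

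- **Exact transforms by plane rotations.** A unitary block of size $\rho$ is a product of $O(\rho^2)$ unitaries that each act on at most two coordinates. The stages in the proof of Theorem 3 therefore compute the Fourier transform of any weighted planar graph exactly with $n^{3/2}\operatorname{polylog}(n)$ such operations. They use $O(n\log^2n)$ auxiliary coordinates, which start and end at zero.

When the target matrix is real, Theorems 1 and 2 also hold with real factors: replace each complex entry by a real $2\times2$ block and apply Lemma 3.2 over $\mathbb R$.

## 5 Conclusion

A constant number of Monarch factors captures displacement rank $\sqrt n$, which is the most that counting allows. This yields exact and very shallow representations of all functions of planar operators.

These are results on expressiveness. We have not optimized constants or run experiments, and the factors in Theorems 1 and 2 may be ill-conditioned. We do not know whether $O(\log\log n)$ can be reduced to $O(1)$, or whether unitary factors require any overhead.

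## Appendix A: Theory

### A.1 Proof of Lemma 3.2

(a) Put $h=\lfloor m/2\rfloor$ and $q=\lceil\rho/h\rceil$. Divide the inputs and the outputs of each block into $q$ groups of at most $h$ coordinates. Start with the outputs set to zero. In step $j=0,\dots,q-1$, add to each output group $i$ the contribution of input group $i+j \bmod q$. Each step acts on disjoint sets of at most $m$ coordinates, so it is a stage. Finally discard the inputs.

(b) Pad each block of a stage with zeros to make it square. The sizes sum to at most $2cn$. Merge two blocks whenever their combined size is at most $m$. Afterwards all but at most one have size greater than $m/2$, so at most $4cm+1\le5cm$ remain. Hence the stage, padded with zeros to size $5cn$, equals $\Pi_1\mathbf R\Pi_2$ for permutation matrices $\Pi_1,\Pi_2$. If the stage is unitary, its blocks are already square, and we pad with identities instead.

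Every permutation of a rectangular array can be carried out by permuting within columns, then within rows, then within columns (the Slepian–Duguid theorem; see [20]). So every permutation matrix lies in $\mathcal{MM}^*$, with unitary factors. Merging adjacent permutations leaves $w$ factors $\mathbf R$ and $w+1$ permutations. ∎

### A.2 Proof of Proposition 3.6

(a) We use the following theorem [14, 15]. There is a constant $c$ such that, for $N\ge N'\ge c$, the edges of a planar graph with at most $N$ vertices can be partitioned into at most $cN/N'$ regions. Each region spans at most $N'$ vertices and shares at most $c\sqrt{N'}$ of them with other regions.

We may assume that $n$ is large and, by adding edges, that no vertex is isolated. Put $N_\ell=2n/2^{2^\ell}$. Let $L=O(\log\log n)$ be the first index with $N_L\le m$, and reset $N_L=m$. Then
$$N_0=n,\qquad N_\ell/\sqrt{N_{\ell+1}}\le\sqrt{2n},\qquad \sum_\ell\sqrt{N_\ell}=O(\sqrt n).$$
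Starting from the whole graph, divide each region at level $\ell$ with parameters $(N_\ell,N_{\ell+1})$.

For a region $G$, let $\beta(G)$ be the set of its vertices that meet an edge outside $G$. If $G'$ is a child of $G$, each vertex of $\beta(G')$ is shared with a sibling or belongs to $\beta(G)$. By induction, $|\beta(G)|\le c\sum_\ell\sqrt{N_\ell}=O(\sqrt n)$. A vertex that is not shared lies in only one child. So for $G$ at level $\ell$,
$$\sum_{G'}|\beta(G')|\le c^2N_\ell/\sqrt{N_{\ell+1}}+|\beta(G)|=O(\sqrt n).$$

Assign each vertex to one region at level $L$ that contains it. Let $P(G)$ be the set of vertices assigned to $G$ or its descendants. The nonempty sets $P(G)$ form nested partitions, whose leaves have at most $m$ elements.

Every vertex of $G$ outside $\beta(G)$ belongs to $P(G)$. Consider an edge $uv$ with $u\in P(G)$ and $v\notin P(G)$. If $u\notin\beta(G)$, then the edge lies in $G$, and so $v\in\beta(G)$. Thus every edge leaving $P(G)$ meets $\beta(G)$. This gives $\partial(P(G))\le2|\beta(G)|$.

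(b) Use nested rectangular tiles with sides at most $\lceil\sqrt{N_\ell}\rceil$ at level $\ell$. A tile has $O(N_\ell/N_{\ell+1})$ children, each with $\partial=O(\sqrt{N_{\ell+1}})$.

(c) Every interval has $\partial\le4t$. At each level, split every interval into at most $q=\lceil2m/t\rceil$ nearly equal intervals. The children have total $\partial$ at most $4tq\le12m$, and $\lceil\log_q n\rceil$ levels suffice. ∎

### A.3 Proof of Theorem 2

For a non-leaf part $P$, a hat denotes the direct sum over its children. For example, $\hat H_P=\bigoplus_{P'}H_{P'}$. Put $\Delta_P=H_P-\hat H_P$. Definition 3.5 gives
$$\operatorname{rank}\Delta_P\le k,\qquad \partial(P)\le\sum_{P'}\partial(P')\le k.$$

We use the following consequence of Lemmas 3.4 and 3.2(a).

**(∗)** A direct sum of $O(k)$-structured matrices whose sizes sum to at most $n$ is a product of $O(1)$ stages of size $O(n)$.

**Part (b).** We construct unitary eigenbases $U_P$ of $H_P$ from the leaves upward. At the leaves, choose them arbitrarily. At any other part,
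$$\hat U_P^*H_P\hat U_P=\Lambda+\Delta,$$
where $\Lambda$ is real diagonal and $\Delta$ is Hermitian of rank at most $k$.

For each eigenvalue $\lambda$ of $\Lambda$, project the range of $\Delta$ onto the eigenspace of $\lambda$. The result is a subspace $\mathcal E_\lambda$ of dimension $d_\lambda\le k$. Choose a unitary $Q_\lambda$ on the eigenspace that maps the span of its first $d_\lambda$ coordinates onto $\mathcal E_\lambda$, and fixes all vectors orthogonal to both subspaces. Then $\operatorname{rank}(Q_\lambda-I)\le2k$. So $Q_\lambda$ is real $4k$-structured, with $A=B=\operatorname{diag}(1,2,\dots)$.

Let $Q=\bigoplus_\lambda Q_\lambda$. It commutes with $\Lambda$, and the Hermitian matrix $Q^*\Delta Q$ is supported on the selected coordinates. After reordering,
$$Q^*(\Lambda+\Delta)Q=(\Lambda_1+\Delta_1)\oplus\Lambda_2,\qquad \mu(\Lambda_1)\le k,\quad \operatorname{rank}\Delta_1\le k.$$
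Choose a unitary $M$ and a real diagonal $\Lambda'$ with $(\Lambda_1+\Delta_1)M=M\Lambda'$. Then $\mu(\Lambda')\le2k$ and $\Lambda_1M-M\Lambda'=-\Delta_1M$. So $M$ is real $2k$-structured. Set
$$U_P=\hat U_P\,Q\,(M\oplus I).\tag{2}$$

Thus $U=U_{[n]}$ is a product of one $k$-blocked unitary and $2L$ direct sums of real $4k$-structured unitaries. Now apply (∗) and Lemma 3.2.

**Part (a).** For each part $P$, define three spaces:

- $\mathcal K_P$ is the smallest $H_P$-invariant subspace containing the columns of $H[P,P^c]$;
- $\mathcal N_P$ is the largest $H_P$-invariant subspace annihilated by $H[P^c,P]$;
- $\mathcal O_P=\mathbb C^P/\mathcal N_P$.

The operators induced by $H_P$ on $\mathcal K_P$ and $\mathcal O_P$ have $\mu\le\partial(P)$. Indeed, $\mathcal K_P$ is generated by at most $\partial(P)$ vectors. On $\mathcal O_P$, the map $H[P^c,P]$ is injective on each eigenspace, because an eigenvector in its kernel would enlarge $\mathcal N_P$.

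Give both spaces Jordan bases. In the resulting direct-sum bases, $\hat H_P$ acts on $\hat{\mathcal K}_P$ and $\hat{\mathcal O}_P$ by Jordan matrices with $\mu\le k$.

The range of $\Delta_P$ lies in $\hat{\mathcal K}_P$, and $\Delta_P$ annihilates $\hat{\mathcal N}_P$. So both subspaces are also $H_P$-invariant. The first contains the columns of $H[P,P^c]$, and the second is annihilated by $H[P^c,P]$. Therefore
$$\mathcal K_P\subseteq\hat{\mathcal K}_P,\qquad \hat{\mathcal N}_P\subseteq\mathcal N_P.$$
We now define three structured maps for each non-leaf $P$.

*The inclusion* $\iota_P:\mathcal K_P\to\hat{\mathcal K}_P$. Its displacement $\hat H_P\iota_P-\iota_PH_P$ is a restriction of $-\Delta_P$. So it is $k$-structured.

*The correction* $X_P:\hat{\mathcal O}_P\to\hat{\mathcal K}_P$. The identity
$$H_P^j-\hat H_P^j=\sum_{i=0}^{j-1}H_P^{\,i}\,\Delta_P\,\hat H_P^{\,j-1-i}$$
shows that $f(H_P)-f(\hat H_P)$ annihilates $\hat{\mathcal N}_P$ and has range in $\hat{\mathcal K}_P$. Let $X_P$ be the induced map. Its displacement is induced by
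$$\hat H_Pf(H_P)-f(H_P)\hat H_P=f(H_P)\Delta_P-\Delta_Pf(H_P).$$
So $X_P$ is $2k$-structured.

*The splitting* $T_P:\mathcal O_P\oplus\mathcal Z_P\to\hat{\mathcal O}_P$, where $\mathcal Z_P=\mathcal N_P/\hat{\mathcal N}_P$. On $\hat{\mathcal O}_P$, the operator $H_P$ differs from $\hat H_P$ by rank at most $k$. It therefore has $\mu\le2k$, and so does its restriction to $\mathcal Z_P$. Give $\mathcal Z_P$ a Jordan basis.

The space $\mathcal O_P$ has a basis made of at most $k$ chains $g_i,H_Pg_i,H_P^2g_i,\dots$. Lift each $g_i$ to $\tilde g_i\in\hat{\mathcal O}_P$, and define $\sigma(H_P^jg_i)=H_P^j\tilde g_i$ on this basis. Then $\sigma$ is a right inverse of the quotient map $\hat{\mathcal O}_P\to\mathcal O_P$. It commutes with $H_P$ except possibly on the last vector of each chain.

Put $T_P(y,z)=\sigma y+z$. This is an isomorphism, and the first component of $T_P^{-1}$ is the quotient map. The displacement $\hat H_PT_P-T_P(H_P\oplus H_P)$ has rank at most $2k$, and the operator on the domain has $\mu\le3k$. So $T_P$ is $3k$-structured. So is its inverse, because $BT^{-1}-T^{-1}A=-T^{-1}(AT-TB)T^{-1}$.

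These maps give the following procedure.

> **Algorithm 1: Computing $f(H)v$**
>
> 1. Keep a copy of $v$. For each leaf $P$, compute the class $y_P\in\mathcal O_P$ of $v|_P$.
> 2. For $\ell=L-1,\dots,0$ and all $P\in\mathcal P_\ell$, replace $\hat y_P$ by $(y_P,z_P)=T_P^{-1}\hat y_P$.
> 3. Set $u_{[n]}=0$.
> 4. For $\ell=0,\dots,L-1$ and all $P\in\mathcal P_\ell$, replace $(y_P,z_P)$ by $\hat y_P=T_P(y_P,z_P)$. Then replace $u_P$ by $\hat u_P=\iota_Pu_P+X_P\hat y_P$.
> 5. On each leaf $P$, output $u_P+f(H_P)\,v|_P$ in standard coordinates.

Throughout, $y_P$ is the class of $v|_P$. By induction on $\ell$, step 4 maintains
$$\bigoplus_{P\in\mathcal P_\ell}\big(u_P+f(H_P)\,v|_P\big)=f(H)v.$$
So the output is correct.

Each $T_P$ is an isomorphism, so the stored $y$'s and $z$'s always occupy at most $n$ coordinates in total. The $u$'s occupy at most $n$ more. Steps 1 and 5 use $k$-blocked matrices, copying and addition. Each level of steps 2 and 4 takes $O(1)$ stages of size $O(n)$, by (∗). Lemma 3.2 completes the proof. ∎

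### A.4 Proof of Theorem 3

A *contraction* is a matrix of operator norm at most $1$. An *encoding* of $X$ is a product of unitary stages that has $X$ as a submatrix. Its *depth* is the number of stages. Row and column permutations can be absorbed into the stages.

**Lemma A.1.**

(i) *A $D\times\rho$ matrix with orthonormal columns has an encoding of size $D$ and depth $O(\lceil\rho/m\rceil\log(2+D/m))$. In particular, an $O(m)$-blocked unitary is a product of $O(1)$ unitary stages.*

(ii) *Encodings combine under direct sums, adding sizes and taking the maximum depth. They combine under products, adding both sizes and depths.*

(iii) *An $O(m)$-blocked contraction of size $D$ has an encoding of size $O(D)$ and depth $O(1)$.*

(iv) *A contraction of size $D=O(n)$ and rank $O(m\log n)$ has an encoding of size $O(D)$ and depth $O(\log^2n)$.*

*Proof.* (i) Treat $h=\lfloor m/2\rfloor$ columns at a time. Divide the rows into groups of $h$ and pair the groups. A QR factorization within each pair makes the current columns vanish on one of its groups. After $O(\log(2+D/m))$ rounds one group remains, and another stage turns these columns into coordinate vectors. By orthogonality, the other columns vanish on those coordinates. Continue on the remaining rows, and finally invert the product.

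(ii) Direct sums are immediate. For a product, connect the designated outputs of one encoding to the designated inputs of the next, and give each encoding its own auxiliary coordinates.

(iii) Replace each block $X$ by the unitary matrix
$$\begin{pmatrix}X&(I-XX^*)^{1/2}\\(I-X^*X)^{1/2}&-X^*\end{pmatrix},$$
and apply (i).

(iv) Apply (i)–(iii) to a thin singular value decomposition. ∎

**Lemma A.2.** *Let $m\le k=O(m)$, and let $M$ be a real $k$-structured unitary of size $N\le n$. Then $M$ has an encoding of size $O(N\log^2n)$ and depth $O(\log^4n)$.*

*Proof.* If $N\le k$, use Lemma A.1(i). Otherwise put $b=\lceil N/k\rceil$, so that $b\le m$ and $kb\le2N$. Let $A,B$ be the real diagonal operators of $M$.

**Step 1: interlacing nodes.** Extend the diagonal of $A$ by distinct larger values, and sort it as $a_1\le\dots\le a_{kb}$. Put $z_s=a_{sk}$. These nodes are distinct because $\mu(A)\le k$. For each $1\le i\le k$,
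$$a_i\le z_1\le a_{i+k}\le z_2\le\dots\le a_{i+(b-1)k}\le z_b.$$
By the converse of the interlacing theorem [21, §4.3], these inequalities give a real vector $g$ such that $\operatorname{diag}(a_i,a_{i+k},\dots)+gg^\top$ has eigenvalues $z_1,\dots,z_b$. Hence a $b$-blocked unitary $S$ conjugates the extended $A$ to within rank $k$ of $Z\otimes I_k$.

Obtain $S',Z'$ from $B$ in the same way, and put $X=S^*(M\oplus0)S'$. Then $X$ is a contraction, and the matrix $Y$ with $k\times k$ blocks
$$Y_{st}=(z_s-z'_t)X_{st}$$
has rank at most $3k$.

**Step 2: rectangles.** The pairs $(s,t)$ with $z_s=z'_t$ form a partial matching. Each corresponding block $X_{st}$ is a contraction covered by Lemma A.1(iii). We partition the other pairs into rectangles.

Recursively halve the sorted set of values $\{z_s\}\cup\{z'_t\}$. Assign each pair to the split that separates it, distinguishing the two orientations. This gives rectangles, with each index in $O(\log n)$ of them. On each rectangle, one real number lies strictly between its $z_s$ and its $z'_t$. Measuring distances from that number gives $z_s-z'_t=\pm(u_s+v_t)$, with a fixed sign and $u_s,v_t>0$.

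Within each rectangle, halve in the same way the sorted list of all the $u_s$ and $v_t$, breaking ties arbitrarily. Each index now lies in $O(\log^2n)$ rectangles. On each, there is $\gamma>0$ such that $u_s\le\gamma\le v_t$ throughout, or $v_t\le\gamma\le u_s$ throughout. The two cases are symmetric, so consider the first. Then
$$\frac1{u_s+v_t}=\frac{\phi_{st}}{v_t+\gamma},\qquad \phi_{st}=\sum_{j\ge0}\Big(\frac{\gamma-u_s}{v_t+\gamma}\Big)^j.\tag{3}$$
The ratio of this series lies in $[0,\tfrac12]$, so $1\le\phi_{st}\le2$.

**Step 3: an exact splitting.** Fix such a rectangle $\mathcal I\times\mathcal J$. By (3), we have $X_{st}=\phi_{st}Y'_{st}$, where $Y'$ is a submatrix of $Y$ with rescaled block columns. Hence $\operatorname{rank}Y'\le3k$. Also $\|Y'_{st}\|\le\|X_{st}\|\le1$, so $\|Y'\|\le b$. The singular value decomposition gives $Y'=bFG$, where $F$ and $G$ are contractions with inner dimension $3k$.

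Put $p=\lceil2\log_2b\rceil+1$, and let $E_{st}$ be the sum of the terms $j\ge p$ in (3). Then $|E_{st}|\le2^{1-p}\le b^{-2}$, so $\|bE\|\le1$. As in (1), the restriction of $X$ to the rectangle equals $X^{\rm low}+X^{\rm rem}$, where $X^{\rm low}$ comes from the first $p$ terms and
$$X^{\rm rem}=\operatorname{diag}(F_s)_{s\in\mathcal I}\;(bE\otimes I_{3k})\;\operatorname{diag}(G_t)_{t\in\mathcal J}.$$

The remainder is a product of three $O(m)$-blocked contractions. It follows that $\|X^{\rm low}\|\le2$. Each of the first $p$ terms rescales the block rows and block columns of $Y'$, so $\operatorname{rank}X^{\rm low}\le3kp$.

We have thus written this part of $X$ as a sum of three contractions,
$$\tfrac12X^{\rm low}+\tfrac12X^{\rm low}+X^{\rm rem}.$$
By Lemma A.1, each has an encoding of size $O(k(|\mathcal I|+|\mathcal J|))$ and depth $O(\log^2n)$.

**Step 4: summation.** Let $X_\tau$ range over all these contractions and the matched blocks. Each row and each column of $X$ belongs to at most $\kappa_0=O(\log^2n)$ of them. For every real $\kappa\ge\kappa_0$,
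$$X/\kappa=\Sigma_1^*\Big(\bigoplus_\tau X_\tau\Big)\Sigma_2.$$
Here $\Sigma_1$ and $\Sigma_2$ copy each row or column coordinate, with weight $\kappa^{-1/2}$, to every term that uses it. They are $\kappa_0$-blocked contractions, and $\kappa_0=O(m)$.

The sizes of the encodings of the $X_\tau$ sum to $O(kb\kappa_0)$. Restoring $S$ and $S'$, Lemma A.1 gives an encoding $W$ of $M/\kappa$, of size $O(N\log^2n)$ and depth $O(\log^2n)$. We place $M/\kappa$ in its leading corner.

**Step 5: amplification.** Choose the least integer $q\ge1$ for which $\theta=\pi/(4q+2)$ satisfies $1/\sin\theta\ge\kappa_0$. Take $\kappa=1/\sin\theta$ in Step 4. Then $q=O(\log^2n)$. Let $\Pi$ project onto the first $N$ coordinates, and put $\Omega=I-2\Pi$. We follow the argument of [19].

For a unit vector $x$ in the range of $\Pi$, write
$$Wx=\sin\theta\;y+\cos\theta\;y',\qquad y=Mx,\qquad \Pi y'=0.$$
Because $M$ is unitary, $y$ and $y'$ are orthonormal and $\Pi W^*y=\sin\theta\;x$. It follows that $\Pi W^*y'=\cos\theta\;x$, and hence
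$$\Pi W^*(\cos\theta\;y-\sin\theta\;y')=0.$$

So on the real plane spanned by $y$ and $y'$, the map $-W\Omega W^*$ is the reflection fixing $Wx$, and $\Omega$ is the reflection fixing $y'$. Their product rotates this plane by $2\theta$ from $y'$ toward $y$. Since $(2q+1)\theta=\pi/2$,
$$(-W\Omega W^*\Omega)^q\,Wx=Mx.$$
This is an encoding of $M$ of depth $O(\log^4n)$. ∎

*Proof of Theorem 3.* By (2), $U$ is a product of one $k$-blocked unitary and $2L$ direct sums of real $4k$-structured unitaries. By Lemmas A.1 and A.2, each of these factors has an encoding of size $O(n\log^2n)$ and depth $O(\log^4n)$. Pad the encodings with identities to a common size, and put each encoded matrix in the leading corner.

A unitary matrix whose leading corner is unitary is block diagonal with respect to that corner. The encodings can therefore share their auxiliary coordinates, and their product has leading corner $U$. Lemma 3.2(b) completes the proof. ∎
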